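# A short proof of finite convergence of Gomory cuts for bounded integer conic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Çezik and Iyengar extended Chvátal's theorem to pure integer conic programs: on a bounded problem, finitely many Chvátal-Gomory steps yield every valid inequality. We prove this by a single induction, in which each round of cuts shrinks a ball. The proof does not use the linear case of the theorem, faces, lexicographic orders or a constraint qualification. We assume that the conic constraint has no nonzero recession direction. This holds for all pure 0-1 programs and for all nonempty bounded relaxations, and we show that it is necessary when the integer feasible set is bounded. The same argument bounds the rank of an integer inequality over a compact convex set in terms of the radius of the set and the integrality gap.

## 1 Introduction

We study cutting planes for the pure integer conic program

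$$\begin{array}{rl}\text{minimize} & \mathbf c^T\mathbf x,\\ \text{subject to} & \mathbf A\mathbf x\succeq_{\mathcal K}\mathbf b,\\ & \mathbf x\in\mathbf Z^n,\end{array}\tag{1}$$

where $\mathbf A\in\mathbf R^{m\times n}$, $\mathbf b\in\mathbf R^m$, and the constraint means $\mathbf A\mathbf x-\mathbf b\in\mathcal K$. Here $\mathcal K$ is any closed convex cone, for instance a product of linear, second-order and semidefinite cones, and $\mathcal K^*$ is its dual. As in [3], the inequalities $\mathbf x\ge\mathbf 0$ are among the rows of the constraint. We write $\mathcal C=\{\mathbf x:\mathbf A\mathbf x\succeq_{\mathcal K}\mathbf b\}$ for the relaxation and $\mathcal C^\circ=\mathcal C\cap\mathbf Z^n$ for the feasible set. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector.

**Example 1:** The set
$$\mathcal C=\{\mathbf x\in\mathbf R^2:\ \mathbf 0\le\mathbf x\le\mathbf 1,\ \|\mathbf x-\tfrac12\mathbf 1\|\le\tfrac23\}$$
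is defined by one second-order cone constraint and four linear ones. It contains no integer point, so the cuts should eventually produce $0\ge1$. ■

Çezik and Iyengar [3] carried the Chvátal-Gomory (C-G) procedure over to (1). Their Lemma 3 states that, for a bounded problem, every inequality valid for $\mathbf{conv}(\mathcal C^\circ)$ is obtained after finitely many repetitions. It is the one general convergence theorem for which [3] gives a proof, and it is the result we reprove. The lift-and-project hierarchies of [3] are not considered here.

Our boundedness assumption is
$$\mathbf A\mathbf r\in\mathcal K\quad\Longrightarrow\quad\mathbf r=\mathbf 0.\tag{2}$$
It holds if upper bounds on all variables are among the rows, as in the 0-1 setting of [3]. It also holds if $\mathcal C$ is nonempty and bounded. The wording in [3] asks only that $\mathcal C^\circ$ be bounded. Lemma 2 below shows that the conclusion then fails whenever (2) fails, so (2) excludes no case in which the statement is true.

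The existing proofs rest on the linear case. In [3], minimum norm duality is used to show that one round of cuts removes every infeasible integer point, and the rest is referred to [12, Section II.1.2]. Another route [7, Proposition 3] first shows that the closure of a compact convex set is a rational polytope [2, 5] and then applies Chvátal's theorem [4]. The linear case itself requires a nested argument. Gomory's method [9], including the recent variant [11], works through a lexicographic list of objectives. The proof in [12] eliminates partial assignments of the variables. Schrijver [14] uses induction on the dimension, with a lemma that lifts cuts from a face and a change of lattice coordinates.

In this paper we replace these arguments by an induction on one number. We maintain a family of inequalities, one for each integer normal, whose right-hand side is a quadratic function of the normal. On the boundary of any member with an integer right-hand side, its neighbors leave at most one point, and that point is integral. Excluding this point strengthens the member.

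Several ingredients have precedents. Comparing the normals $\mathbf w$ and $\mathbf w\pm\mathbf e_j$ to detect an integer point goes back to Hoffman [10], and it underlies de la Salle's proof [6] of Thurston's theorem on integer-valued norms. Adding a large multiple of a supporting inequality before rounding is standard [4, 14]. The quadratic comes from the familiar fact that a farthest point of a compact convex set is exposed. Closest in spirit is the work of Bhardwaj and Narayanan [1], who bound split rank using tangents to a convex function whose upper bound falls in each round. Del Pia [8] has proved an $\mathcal O(n^2)$ bound on the Chvátal rank of compact convex subsets of the 0-1 cube. We cite that result for its statement only, and claim no priority for the use of potential functions.

Section 2 contains the proof and shows that (2) is needed. Section 3 derives the rank bound, and Section 4 concludes.

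## 2 Gomory cuts

A C-G step has two parts.

(i) Add $\mathbf u^T\mathbf A\mathbf x\ge\mathbf u^T\mathbf b$, for some $\mathbf u\in\mathcal K^*$, to a non-negative combination of finitely many cuts from earlier rounds. Call the result $\mathbf a^T\mathbf x\ge\alpha$.

(ii) Record the cut $\lceil\mathbf a\rceil^T\mathbf x\ge\lceil\alpha\rceil$, which is valid for $\mathcal C^\circ$.

For $\mathbf w\in\mathbf Z^n$ and $\gamma\in\mathbf R$, we say that $\mathbf w^T\mathbf x\ge\gamma$ has *rank at most $k$* if the first $k$ rounds produce a cut $\mathbf w^T\mathbf x\ge\gamma'$ with $\gamma'\ge\gamma$. Since $\gamma'$ is an integer, $\mathbf w^T\mathbf x\ge\lceil\gamma\rceil$ then has rank at most $k$ as well. Such inequalities may be used in (i), because substituting the actual cuts can only raise $\alpha$. An inequality with real coefficients is *obtained* by the procedure if it is a non-negative combination of finitely many cuts, possibly with a lowered right-hand side.

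We use only the following two textbook facts [13, 15].

(F1) If a nonempty compact convex set $D$ is disjoint from $\mathcal K$, then some $\mathbf u\in\mathcal K^*$ satisfies $\mathbf u^T\mathbf y\le-1$ for all $\mathbf y\in D$.

(F2) The convex hull of a nonempty finite subset of $\mathbf Z^n$ is defined by finitely many inequalities with integer data. Every inequality valid for the hull is a non-negative combination of these, possibly with a lowered right-hand side.

Fix $\mathbf p\in\mathbf Z^n$. For $t\in\frac14\mathbf Z$, let $S(t)$ be the family of inequalities
$$(\mathbf p-\mathbf v)^T\mathbf x\ \ge\ t-\tfrac14\|\mathbf v\|^2,\qquad\mathbf v\in\mathbf Z^n.\tag{3}$$
The identity
$$(\mathbf p-\mathbf v)^T\mathbf x+\tfrac14\|\mathbf v\|^2=\mathbf p^T\mathbf x-\|\mathbf x\|^2+\|\mathbf x-\tfrac12\mathbf v\|^2\tag{4}$$
shows that $S(t)$ is an outer approximation of the ball $\{\mathbf x:\mathbf p^T\mathbf x-\|\mathbf x\|^2\ge t\}$, which shrinks as $t$ grows. The next lemma says that the cuts can follow the ball as long as all feasible integer points lie in its interior.

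**Lemma 1** *Let $t\in\frac14\mathbf Z$ satisfy $t<\mathbf p^T\mathbf z-\|\mathbf z\|^2$ for all $\mathbf z\in\mathcal C^\circ$. If every member of $S(t)$ has rank at most $k$, then every member of $S(t+\frac14)$ has rank at most $k+1$.*

**Proof:** Fix $\mathbf v$, and write its inequality in $S(t)$ as $\mathbf w^T\mathbf x\ge\gamma$, where $\mathbf w=\mathbf p-\mathbf v$ and $\gamma=t-\frac14\|\mathbf v\|^2$. If $\gamma\notin\mathbf Z$, then $\lceil\gamma\rceil\ge\gamma+\frac14$ and we are done. So let $\gamma\in\mathbf Z$, and put $\mathbf z=\lfloor\mathbf v/2\rfloor$.

The members of $S(t)$ indexed by $\mathbf v\pm\mathbf e_j$ are
$$(\mathbf w\mp\mathbf e_j)^T\mathbf x\ \ge\ \gamma\mp\tfrac12v_j-\tfrac14 .$$
The right-hand side is at least $\gamma\mp z_j-\frac34$, so it rounds up to at least $\gamma\mp z_j$. Hence the inequalities
$$\mathbf w^T\mathbf x-\gamma\ \ge\ \pm(x_j-z_j),\qquad j=1,\dots,n,$$
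have rank at most $k$. Given $\mathbf d\in\mathbf R^n$, take the $j$-th of these with the sign of $d_j$ and weight $|d_j|$. Summing over $j$ and adding $\mathbf w^T\mathbf x-\gamma\ge0$ gives
$$(1+\|\mathbf d\|_1)(\mathbf w^T\mathbf x-\gamma)\ \ge\ \mathbf d^T(\mathbf x-\mathbf z).\tag{5}$$

If $\mathbf z\notin\mathcal C^\circ$, then (F1) gives $\mathbf u\in\mathcal K^*$ with $\mathbf u^T(\mathbf A\mathbf z-\mathbf b)<0$. Take $\mathbf d=\mathbf A^T\mathbf u$ and add $\mathbf u^T\mathbf A\mathbf x\ge\mathbf u^T\mathbf b$ to (5). The result is
$$(1+\|\mathbf d\|_1)(\mathbf w^T\mathbf x-\gamma)\ \ge\ \mathbf u^T(\mathbf b-\mathbf A\mathbf z)\ >\ 0.$$

If $\mathbf z\in\mathcal C^\circ$, take $\mathbf d=-\mathbf w$. Then (5) rearranges to
$$(2+\|\mathbf w\|_1)(\mathbf w^T\mathbf x-\gamma)\ \ge\ \mathbf w^T\mathbf z-\gamma\ >\ 0,$$
where positivity follows from (4) at $\mathbf x=\mathbf z$ and the hypothesis on $t$.

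In both cases, scaling gives a combination of the form $\mathbf w^T\mathbf x\ge\gamma+\epsilon$ with $\epsilon>0$. One C-G step yields $\mathbf w^T\mathbf x\ge\gamma+1$. ■

**Example 1 (contd):** Take $\mathbf p=\mathbf 1$. The members of $S(\frac14)$ with $\mathbf v\in\{0,2\}^2$ round to
$$x_1+x_2\ge1,\qquad -x_1+x_2\ge0,\qquad x_1-x_2\ge0,\qquad -x_1-x_2\ge-1.$$
These are first-round cuts, because $\frac23\sqrt2<1$. Averaging the first two and the last two, and rounding, gives $x_2\ge1$ and $-x_2\ge0$. These are the rounded members of $S(\frac12)$ with $\mathbf v=(1,0)$ and $\mathbf v=(1,2)$. Their sum, $0\ge1$, is the rounded member of $S(\frac34)$ with $\mathbf v=(1,1)$. ■

**Theorem 1** *Suppose (2) holds. Then finitely many C-G steps produce a linear description of $\mathbf{conv}(\mathcal C^\circ)$, and every inequality valid for $\mathbf{conv}(\mathcal C^\circ)$ is obtained by the procedure. The set $\mathcal C^\circ$ may be empty.*

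**Proof:** By (2), the set $\{\mathbf A\mathbf r:\mathbf r\ge\mathbf 0,\ \mathbf 1^T\mathbf r=1\}$ misses $\mathcal K$. So (F1) gives $\mathbf u\in\mathcal K^*$ with $\mathbf A^T\mathbf u\le-\mathbf 1$. Fix an integer $U\ge\max\{0,-\mathbf u^T\mathbf b\}$. Then $\|\mathbf x\|\le\mathbf 1^T\mathbf x\le U$ on $\mathcal C$, so $\mathcal C^\circ$ is finite. For any $\mathbf w\in\mathbf Z^n$ we have $\|\mathbf w\|\mathbf A^T\mathbf u\le\mathbf w$. The multiplier $\|\mathbf w\|\mathbf u$, together with multiples of the rows $x_j\ge0$, therefore shows that
$$\mathbf w^T\mathbf x\ge-U\|\mathbf w\|\quad\text{has rank at most }1.\tag{6}$$

Let $\mathbf c^T\mathbf x\ge\beta$ be valid for $\mathcal C^\circ$, with $\mathbf c\in\mathbf Z^n$ and $\beta\in\mathbf Z$. Put $N=U^2+1$ and $\mathbf p=N\mathbf c$. Since
$$-U\|\mathbf p-\mathbf v\|\ \ge\ -U\|\mathbf p\|-U^2-\tfrac14\|\mathbf v\|^2,$$
(6) shows that all members of $S(t)$ have rank at most 1 when $t$ is sufficiently negative. Every $\mathbf z\in\mathcal C^\circ$ satisfies
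$$\mathbf p^T\mathbf z-\|\mathbf z\|^2\ \ge\ N\beta-U^2\ >\ N(\beta-1),$$
so Lemma 1 applies to every $t\le N(\beta-1)$. After finitely many rounds we reach $S\big(N(\beta-1)+\frac14\big)$, whose member with $\mathbf v=\mathbf 0$ is
$$N\mathbf c^T\mathbf x\ \ge\ N(\beta-1)+\tfrac14 .$$
Dividing by $N$ and rounding gives $\mathbf c^T\mathbf x\ge\beta$. Each step uses finitely many earlier cuts, so the whole derivation is finite.

If $\mathcal C^\circ\ne\emptyset$, apply this to the finitely many inequalities in (F2). If $\mathcal C^\circ=\emptyset$, apply it to $\mathbf 0^T\mathbf x\ge1$. Every inequality is then, up to lowering its right-hand side, a non-negative combination of this one and of (6) with $\mathbf w=\pm\mathbf e_j$. ■

The theorem does not depend on listing $\mathbf x\ge\mathbf 0$ among the rows. If these rows are unavailable in (i), dropping their multipliers only lowers coefficients. The resulting cuts dominate ours on $\mathbf R^n_+$.

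Next we show that (2) cannot be weakened.

**Lemma 2** *Suppose $\mathcal C^\circ$ is bounded and (2) fails. Then some inequality valid for $\mathbf{conv}(\mathcal C^\circ)$ is not obtained by the procedure.*

**Proof:** Let $\mathbf r\ne\mathbf 0$ satisfy $\mathbf A\mathbf r\in\mathcal K$, so that $\mathbf r\ge\mathbf 0$. Every cut has a normal $\mathbf d$ with $\mathbf d^T\mathbf r\ge0$. Indeed, $\mathbf u^T\mathbf A\mathbf r\ge0$ for $\mathbf u\in\mathcal K^*$, and the property survives non-negative combinations and rounding up. For large $U$ the inequality $-\mathbf 1^T\mathbf x\ge-U$ is valid for $\mathcal C^\circ$, but $-\mathbf 1^T\mathbf r<0$. ■

For instance, the ray $\mathcal C=\{\mathbf x\in\mathbf R^2_+:x_2=\sqrt2\,x_1\}$ has $\mathcal C^\circ=\{\mathbf 0\}$, yet no cut removes any of its points. Failure of convergence for unbounded irrational polyhedra was already noted by Schrijver [14].

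## 3 Rank of inequalities over compact convex sets

Lemma 1 uses the cone only to separate the point $\mathbf z$, so it also applies to the geometric form of the procedure. Let $P\subset\mathbf R^n$ be compact and convex, and put $P^{(0)}=P$. Let $P^{(k+1)}$ consist of the points of $P^{(k)}$ that satisfy $\mathbf w^T\mathbf x\ge\lceil\gamma\rceil$ whenever $\mathbf w\in\mathbf Z^n$ and $\mathbf w^T\mathbf x\ge\gamma$ is valid for $P^{(k)}$.

**Theorem 2** *Let $P$ be compact and convex, and let $N$ be a positive integer with $\|\mathbf x\|^2<N$ on $P$. Let $\mathbf c\in\mathbf Z^n$, and let $\beta_0\le\beta$ be integers such that $\mathbf c^T\mathbf x\ge\beta_0$ on $P$ and $\mathbf c^T\mathbf x\ge\beta$ on $P\cap\mathbf Z^n$. Then $\mathbf c^T\mathbf x\ge\beta$ is valid for $P^{(k)}$, where*
$$k=4N(\beta-\beta_0)+3.$$
*In particular, if $P\cap\mathbf Z^n=\emptyset$, then $P^{(4N+3)}=\emptyset$.*

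**Proof:** Read "$\mathbf w^T\mathbf x\ge\gamma$ has rank at most $k$" as "$\mathbf w^T\mathbf x\ge\lceil\gamma\rceil$ is valid for $P^{(k)}$". The proof of Lemma 1 goes through with $P\cap\mathbf Z^n$ in place of $\mathcal C^\circ$. The only change is that $\mathbf u^T\mathbf A\mathbf x\ge\mathbf u^T\mathbf b$ is replaced by a linear inequality that is valid for $P$ and violated by $\mathbf z$.

Put $\mathbf p=N\mathbf c$. By (4), the family $S(N(\beta_0-1))$ is valid for $P$, so its members have rank at most 1. Since $\mathbf p^T\mathbf z-\|\mathbf z\|^2>N(\beta-1)$ on $P\cap\mathbf Z^n$, we reach $S\big(N(\beta-1)+\frac14\big)$ by $4N(\beta-\beta_0)+1$ applications of Lemma 1. One more round gives $\mathbf c^T\mathbf x\ge\beta$. For the last claim, take $\mathbf c=\mathbf 0$, $\beta_0=0$ and $\beta=1$. ■

With (F2), Theorem 2 gives $P^{(k)}=\mathbf{conv}(P\cap\mathbf Z^n)$ for some $k$. This is Chvátal's theorem for compact convex sets, proved without knowing that any closure is a polytope.

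## 4 Conclusion

For pure integer conic programs with no nonzero recession direction, finite convergence of the C-G procedure follows from one observation: each round raises the parameter $t$ in (3) by $\frac14$ until the ball meets a feasible integer point. Every cut in this induction is an explicit combination of at most $n+1$ earlier cuts and at most one conic multiplier. The argument bounds the number of rounds, but the number of cuts it uses can be exponential in $n$. It also requires all variables to be integer.
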